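# DIVERGENCE AND CHAOS IN SUCCESSIVE UPPER APPROXIMATION METHODS FOR CONVEX QUADRATIC FRACTIONAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boufi, Fadil and Roubi proved that the cluster points of their successive upper approximation scheme for generalized fractional programs are stationary, and that the iterates of its sequential quadratic version converge on convex problems. We show that the second result does not extend to the versions that linearize the denominators, even for quadratic data on a polytope, with convex parametric problems and a unique solution to every subproblem met. In this setting the iterates converge if there is one ratio, but with two ratios they can diverge from an open set of starting points. With four ratios in the plane, every point of an optimal segment can be a cluster point for almost every feasible start. More generally, the iterates can reproduce any bounded solution of a convex piecewise affine recurrence, and on one fixed program it is undecidable from the starting point whether they converge. The sequential quadratic version reproduces the same recurrences in the direction from which it approaches the solution.

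**Mathematics Subject Classification.** 90C32, 90C25, 65K05, 37E05, 03D35.

**Keywords.** Fractional programming, majorization methods, convergence of iterates, counterexample, tent map, undecidability.

## 1. Introduction

A generalized fractional program (GFP) asks for the minimum of the largest of finitely many ratios. The classical way to solve it is the parametric approach of Dinkelbach [9], extended to several ratios in [8]. The current objective value serves as a parameter, and the next point minimizes a maximum of differences instead of a maximum of ratios. These differences may in turn be replaced by convex upper estimates, see [5, 10].

Boufi, Fadil and Roubi [6] gathered such methods into one scheme. For continuous upper approximations, they showed that every cluster point is stationary [6, Thm. 4]. For one approximation, made of linearizations and a quadratic term, they showed that the whole sequence converges on convex problems [6, Thm. 6]. Their list also contains approximations that keep the numerators and linearize the denominators [6, Exs. 4, 5 and 7]. We ask whether these inherit the convergence theorem, at least for quadratic data.

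Earlier work makes a positive answer plausible. On semialgebraic or subanalytic problems, bounded iterates are known to converge, under strong convexity and regularity assumptions, for majorization methods [2], for the difference of convex algorithm [12, 14] and for proximal methods in fractional programming [4]. The counterexamples closest to our question depend on features that are absent here. Example 2 of [14] diverges by choosing among several solutions of a subproblem. Powell's cycle for coordinate descent [15] has a nonconvex objective. The smooth convex examples of Bolte and Pauwels [3] interpolate infinitely many prescribed level sets. Tao [17] recently constructed divergent sequences in fractional programming, for a splitting method driven by a vanishing smoothing parameter.

We show that the answer depends on the number of ratios. We work with quadratic data on a polytope and convex parametric problems (Assumption 1), and with runs in which each subproblem has exactly one solution. Such runs converge when there is one ratio. With two ratios they can approach a cycle of period two. With four ratios in two variables, one coordinate can follow the tent map exactly while the values converge linearly. For almost every start the cluster set is then the whole optimal segment, so the general cluster point theorem gives all the information there is.

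The cause of this chaos lies in the fractional structure. When the denominators differ, a ratio can be inactive in the subproblem and still determine the next parameter. It then acts as a feedback law, which we are free to design. We use this freedom to reproduce convex piecewise affine recurrences, with all denominators arbitrarily close to 1, and to deduce an undecidability result.

Two of our tools are borrowed. Rescaling a convergent method to reveal its dynamics is the theme of [16]; see [7] for chaos in the affine scaling method. The simulation of machines by piecewise affine maps is classical, see [1, 11]. What we add is the exact realization of such dynamics by the methods of [6] on convex quadratic programs.

Section 2 fixes the problem class and the algorithms. Section 3 treats one and two ratios. Section 4 contains the main construction and the planar example, and Section 5 deals with recurrences and undecidability. Section 6 concerns the sequential quadratic method, and Section 7 concludes.

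## 2. Preliminaries

We consider the problem

$$\bar\lambda=\min_{z\in C}\ \lambda(z):=\max_{i\in I}\frac{f_i(z)}{g_i(z)},\tag{P}$$

where $I$ is finite, $C$ is a polytope and each $g_i$ is positive on $C$. The functional constraints allowed in [6] will not be needed. Until Section 6, the data satisfy the following assumption.

**Assumption 1.** *The functions $f_i$ and $g_i$ are polynomials of degree at most two, and there is a sign $\sigma\in\{-1,1\}$ such that*

1. *$f_i$ and $\sigma g_i$ are convex for all $i\in I$, and $\sigma\lambda(z)>0$ for all $z\in C$;*
2. *$f_i-\lambda(z)g_i$ is convex for all $i\in I$ and $z\in C$.*

The upper approximation at $z\in C$ is the convex function of $z'$ given by

$$\mathcal U(z',z)=\max_{i\in I}\Big\{f_i(z')-\lambda(z)\big[g_i(z)+\langle\nabla g_i(z),z'-z\rangle\big]\Big\}.\tag{1}$$

This is Example 4 of [6] when $\sigma=1$, and Example 5 when $\sigma=-1$. With the obvious decompositions into convex and concave parts, it is also Example 7, the method of [5]. All our examples with $\sigma=-1$ satisfy the convexity hypothesis of [6, Thm. 6], namely

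$$f_i-\nu g_i\ \text{ is convex for all } i\in I \text{ and all } \nu\ge\bar\lambda.\tag{2}$$

**Algorithm 1** ([6]).

0. Take $z^0\in C$ and $k=0$.
1. Let $z^{k+1}$ minimize $\mathcal U(\cdot,z^k)$ over $C$.
2. Stop if $\mathcal U(z^{k+1},z^k)=0$. Otherwise increase $k$ by one and go to Step 1.

We write $\lambda_k=\lambda(z^k)$. One has $\mathcal U(z,z)=0$ and $\lambda_{k+1}\le\lambda_k$, see [6, Prop. 2]. A run is called *tie-free* if it is infinite and each of its subproblems has exactly one solution. Such a run is determined by $z^0$.

We will use two classical facts.

**(F1)** The tent map $u\mapsto 1-|2u-1|$ preserves the Lebesgue measure on $[0,1]$ and is ergodic. Hence almost every orbit has every point of $[0,1]$ as a cluster point.

**(F2)** A *two-counter machine* has counters $c_1,c_2\in\mathbb N$ and states $1,\dots,S$, of which $S$ is the halting state. Every other state carries one instruction. It is either "add 1 to $c_i$ and go to $p'$", or "if $c_i=0$ go to $p'$, otherwise subtract 1 from $c_i$ and go to $p''$". There is a fixed machine for which no algorithm decides, from the initial counters, whether the computation started in state 1 halts [13, Chap. 14].

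## 3. Programs with one or two ratios

We begin with the positive result. The first half of its proof adapts the argument of [6, Lem. 2] to a seminorm.

**Theorem 1.** *Let Assumption 1 hold, with a single ratio $f/g$. Then every tie-free run of Algorithm 1 converges to an optimal solution of (P).*

*Proof.* Let $G=\sigma\nabla^2g$, which is positive semidefinite. Put $|d|_G^2=\langle Gd,d\rangle$ and $\Delta=\max_Cg$. Then

$$\mathcal U(z,z^k)=f(z)-\lambda_kg(z)+\tfrac{|\lambda_k|}2|z-z^k|_G^2 .$$

Let $\bar z$ be optimal. Since $f-\lambda_kg$ is convex and $z^{k+1}$ is a minimizer over $C$, we have

$$\mathcal U(\bar z,z^k)\ge\mathcal U(z^{k+1},z^k)+\tfrac{|\lambda_k|}2|\bar z-z^{k+1}|_G^2 .$$

Moreover, $\mathcal U(z^{k+1},z^k)\ge g(z^{k+1})(\lambda_{k+1}-\lambda_k)\ge-\Delta(\lambda_k-\lambda_{k+1})$. Therefore

$$|\bar z-z^{k+1}|_G^2\le|\bar z-z^k|_G^2+\tfrac2{|\lambda_k|}\big[\Delta(\lambda_k-\lambda_{k+1})-g(\bar z)(\lambda_k-\bar\lambda)\big].$$

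The numbers $|\lambda_k|$ are bounded and bounded away from zero, and $\sum_k(\lambda_k-\lambda_{k+1})<\infty$. It follows that $\sum_k(\lambda_k-\bar\lambda)<\infty$ and that $|\bar z-z^k|_G$ converges. In particular, every cluster point $\hat z$ is optimal, and the choice $\bar z=\hat z$ gives $|\hat z-z^k|_G\to0$.

Suppose that $\hat z$ and $\hat z+d$ are cluster points, with $d\ne0$. Then $Gd=0$, so $\tau=\langle\nabla g(z),d\rangle$ does not depend on $z$. After exchanging the two points if necessary, we have $\tau\ge0$.

The convex quadratic function $f-\bar\lambda g$ is nonnegative on $C$ and vanishes at both points, hence on the segment joining them. Its Hessian therefore annihilates $d$, and the function is constant on every line parallel to $d$. Consequently,

$$\mathcal U(z+d/2,z^k)=\mathcal U(z,z^k)-\tfrac\tau2(\lambda_k-\bar\lambda)\le\mathcal U(z,z^k)\quad\text{for all } z.\tag{3}$$

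Next, $z+d/2\in C$ for all $z\in C$ close enough to $\hat z$. Indeed, let $\langle a,z\rangle\le\beta$ be one of the inequalities defining $C$. If it is active at $\hat z$, then $\langle a,d\rangle\le0$. If not, it is strict at $\hat z+d/2$.

Choose $k$ with $z^{k+1}$ this close to $\hat z$. By (3), $z^{k+1}+d/2$ is a second solution of the subproblem, a contradiction. The bounded sequence $\{z^k\}$ thus has only one cluster point. □

The next theorem shows that a second ratio is enough to destroy this conclusion.

**Theorem 2.** *For each sign $\sigma$, there is a program with two ratios and three variables that satisfies Assumption 1, and also (2) if $\sigma=-1$, with the following property. For all $z^0$ in a nonempty open subset of $C$, the run of Algorithm 1 is tie-free and has exactly two cluster points.*

*Proof.* Let $z=(t,s,w)$, $c=4/9$ and $C=[-\varepsilon,\varepsilon]^2\times[0,3/4]$. Define

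$$f_\pm=\sigma(1+cs\pm w)+\frac{t^2+s^2}2\pm(t-s),\qquad g_\pm=1+cs\pm w+\frac{\sigma t^2}{10}.$$

For small $\varepsilon>0$ the denominators are positive on $C$, and

$$\frac{f_\pm}{g_\pm}-\sigma=\frac{\frac25t^2+\frac12s^2\pm(t-s)}{g_\pm}.\tag{4}$$

Thus $\bar\lambda=\sigma$, the optimal solutions are the points with $t=s=0$, and $\lambda\le\sigma+1/2$ on $C$ if $\varepsilon$ is small. The Hessian of $f_\pm-\nu g_\pm$ is $\operatorname{diag}(1-\sigma\nu/5,1,0)$. This gives Assumption 1, and (2) when $\sigma=-1$.

Let $z\in C$, write $\lambda=\lambda(z)$, and suppose that $e=e(z):=\lambda-\sigma$ is positive. Then $|\lambda|=1+\sigma e$, and

$$\mathcal U(z',z)=\frac{t'^2+s'^2}2-|\lambda|\frac{2tt'-t^2}{10}-e(1+cs')+|t'-s'-ew'|.$$

The variable $w'$ occurs only in the last term. So the unique minimizer over $\mathbb R^3$ is

$$N(e,v)=\big(e(v+c),\,ce,\,v\big),\qquad\text{where } v=v(z):=\frac{|\lambda|t}{5e}-c .$$

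Let $D=(-e_1,e_1)\times(1/10,7/10)$, with $e_1>0$ small. If $(e,v)\in D$ and $e>0$, then $N(e,v)$ is interior to $C$. At this point the numerator in (4) is positive for the sign $+$ and negative for the sign $-$. Hence the pair $(e,v)$ of the next iterate is

$$\Theta(e,v)=\Big(e\rho,\ \frac{(1+\sigma e\rho)(v+c)}{5\rho}-c\Big),\qquad \rho=\frac{v+e\big(\frac25(v+c)^2+\frac12c^2\big)}{1+v+c^2e+\frac\sigma{10}e^2(v+c)^2}.$$

For $e_1$ small, $\rho$ is positive and $\Theta$ is smooth on all of $D$. At $e=0$ we have $\rho=v/(1+v)$ and $\Theta(0,v)=(0,\varphi(v))$, where

$$\varphi(v)=\frac{(v+c)(1+v)}{5v}-c,\qquad\varphi'(v)=\frac15\Big(1-\frac c{v^2}\Big).$$

Substitution gives $\varphi(2/3)=1/9$, $\varphi(1/9)=2/3$ and $\varphi'(2/3)=0$. The Jacobian of $\Theta\circ\Theta$ at its fixed point $(0,2/3)$ is triangular, with diagonal entries $\frac25\cdot\frac1{10}$ and $0$. This fixed point is therefore attracting. It has an open neighborhood $B$ whose orbits under $\Theta$ stay in $D$ and tend to the cycle $\{(0,2/3),(0,1/9)\}$.

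The set of $z\in\operatorname{int}C$ with $e(z)>0$ and $(e(z),v(z))\in B$ is open. It contains $N(e,1/9)$ for small $e>0$. Along a run started in this set, $e$ stays positive and decreases strictly. Each subproblem has a unique solution, different from the current point, so the algorithm never stops. The cluster points are $(0,0,2/3)$ and $(0,0,1/9)$. □

## 4. Fractional programs with prescribed dynamics

### 4.1. The construction

With more ratios, the dynamics can be prescribed exactly. Fix a sign $\sigma$ and a number $\eta\in(0,1]$, and put $W=[1,1+\eta]$. The construction takes as input

- a polytope $Y\subset\mathbb R^n$, where $n=0$ is allowed;
- a matrix $A=\operatorname{diag}(a_1,\dots,a_n)$ with $0\le a_i<1$;
- linear forms $\ell_1,\dots,\ell_r$ on $\mathbb R^{1+n}$;
- affine functions $\gamma_1,\dots,\gamma_r$ of one variable, with $1\le\gamma_j\le1+2\eta$ on $W$.

Let $\mathbf 1$ be the vector of ones, and set

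$$R(y,w)=\max_{1\le j\le r}\frac{\ell_j(1,y)}{\gamma_j(w)},\qquad\Psi(y,w)=\Big(Ay+R(y,w)\mathbf 1,\ \frac1{R(y,w)}\Big).\tag{5}$$

Let $\Omega$ be the set of points whose forward orbit under $\Psi$ is defined and lies in $Y\times W$. On $\Omega$ we have $1/R\in W$, so $1/2\le R\le1$.

We now associate a program with $\Psi$. Its variable is $z=(x,w)\in\mathbb R^{1+n}\times\mathbb R$, and $t$ denotes the first coordinate of $x$. Put

$$m=\eta/8,\qquad M=m\operatorname{diag}(1,a_1,\dots,a_n),\qquad b=m(0,\mathbf 1).$$

The feasible set is the polytope $C=\{(t(1,y),w)\mid0\le t\le\varepsilon,\ y\in Y,\ w\in W\}$. The $r+2$ ratios are given by

$$\begin{aligned}
f_\pm&=\sigma\Big(1+\langle b,x\rangle\pm\frac{mw}4\Big)+\frac{\|x\|^2}2\pm\frac t4,&\quad g_\pm&=1+\langle b,x\rangle\pm\frac{mw}4+\frac\sigma2\langle Mx,x\rangle,\\
f_j&=\sigma(1+\eta)\gamma_j(w),&g_j&=(1+\eta)\big(\gamma_j(w)-\sigma\ell_j(x)\big).
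\end{aligned}\tag{6}$$

The first two ratios will determine the solution of each subproblem, and the others will determine the parameter.

**Proposition 1.** *For all sufficiently small $\varepsilon>0$, the following statements hold.*

1. *The program (6) satisfies Assumption 1, and also (2) if $\sigma=-1$. On $C$, all denominators lie in $[1-\eta/8,1+6\eta]$. The optimal value is $\sigma$ and the optimal set is $\{0\}\times W$.*
2. *Let $(y^0,w^0)\in\Omega$ and $0<t_0\le\varepsilon$. The run of Algorithm 1 from $(t_0(1,y^0),w^0)$ is tie-free, and*

$$z^k=\big(t_k(1,y^k),w^k\big),\qquad(y^{k+1},w^{k+1})=\Psi(y^k,w^k),$$

*with $0<t_{k+1}\le t_k/4$ and $0<\lambda_{k+1}-\bar\lambda\le\frac\eta2(\lambda_k-\bar\lambda)$.*

*Proof.* The constants in the symbols $O(\cdot)$ below depend only on the input of the construction. Note that $\|x\|=O(t)$ on $C$.

(1) On $C$ we have $|g_\pm-1|\le\eta/16+O(\varepsilon)$ and $1+\eta-O(\varepsilon)\le g_j\le1+5\eta+O(\varepsilon)$. This gives the bounds on the denominators. Furthermore,

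$$\frac{f_\pm}{g_\pm}=\sigma+\frac{\frac12\|x\|^2-\frac12\langle Mx,x\rangle\pm\frac t4}{g_\pm},\qquad\frac{f_j}{g_j}=\frac\sigma{1-\sigma\ell_j(x)/\gamma_j(w)}.\tag{7}$$

All ratios equal $\sigma$ when $t=0$, and $f_+/g_+>\sigma$ when $t>0$. This identifies the optimal value and the optimal set. For small $\varepsilon$ we also get $\lambda\le\sigma+1/2$ on $C$.

The functions $f_j$ and $g_j$ are affine. The function $f_\pm-\nu g_\pm$ has quadratic part $\frac12\|x\|^2-\frac{\sigma\nu}2\langle Mx,x\rangle$, so it is convex whenever $\sigma\nu\le8$. Assumption 1 follows, and so does (2) when $\sigma=-1$.

(2) Since $\Psi(\Omega)\subset\Omega$, it suffices to treat one step. Let $z=(x,w)$ with $x=t(1,y)$, $0<t\le\varepsilon$ and $(y,w)\in\Omega$. Put $\mu=tR(y,w)$, so that $t/2\le\mu\le t$.

We first compute $\lambda=\lambda(z)$. The function $u\mapsto\sigma/(1-\sigma u)$ is increasing near zero. So the largest of the ratios $f_j/g_j$ is

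$$\frac\sigma{1-\sigma\mu}=\sigma+\frac\mu{1-\sigma\mu}\ge\sigma+\frac t2-O(t^2).$$

By (7) and $g_\pm\ge7/8$, the other two ratios are at most $\sigma+2t/7+O(t^2)$. Hence, for small $\varepsilon$,

$$\lambda=\frac\sigma{1-\sigma\mu},\qquad e:=\lambda-\sigma=|\lambda|\mu .$$

Next consider the two terms of (1) indexed by $\pm$. Their maximum at $z'=(x',w')$ is

$$V(z')=\frac{\|x'\|^2}2-|\lambda|\Big(\langle Mx,x'\rangle-\frac12\langle Mx,x\rangle\Big)-e\big(1+\langle b,x'\rangle\big)+\frac{|t'-mew'|}4 .$$

Over the whole space, $V$ has the unique minimizer $z^+=(x^+,w^+)$ given by

$$x^+=|\lambda|Mx+eb=m|\lambda|t\,\big(1,\ Ay+R(y,w)\mathbf 1\big),\qquad w^+=\frac{t^+}{me}=\frac t\mu=\frac1{R(y,w)}.$$

Thus $x^+=t^+(1,y^+)$, where $t^+=m|\lambda|t\le t/4$ and $(y^+,w^+)=\Psi(y,w)$. In particular, $z^+\in C$. The minimum value is

$$V(z^+)=-e+O(t^2)=-e\big(1+O(t)\big).\tag{8}$$

It remains to examine the other terms of (1) at $z^+$. Since $(y^+,w^+)\in\Omega$, we have

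$$\frac{\ell_j(x^+)}{\gamma_j(w^+)}\le t^+\le2m|\lambda|\mu<\mu .$$

Using $\gamma_j\ge1$, we obtain

$$f_j(z^+)-\lambda g_j(z^+)=(1+\eta)|\lambda|\gamma_j(w^+)\Big(\frac{\ell_j(x^+)}{\gamma_j(w^+)}-\mu\Big)\le-e(1+\eta)\big(1-2m|\lambda|\big).\tag{9}$$

Now $(1+\eta)(1-2m)\ge1+\eta/2$ and $|\lambda|=1+O(t)$. For small $\varepsilon$, the right side of (9) is therefore less than $V(z^+)$, which is negative by (8).

We have shown that $\mathcal U(\cdot,z)\ge V$, with equality at $z^+$. So $z^+$ is the only solution of the subproblem, and the algorithm does not stop. Finally, the formula for $e$ applied at $z^+$ gives

$$0<\lambda(z^+)-\sigma\le|\lambda(z^+)|\,t^+\le4me=\frac\eta2e.\qquad\square$$

### 4.2. Chaos in the plane

The case $n=0$ already produces the largest cluster set that is compatible with convergence of the values.

**Theorem 3.** *For each sign $\sigma$ and each $\eta\in(0,1]$, there is a program with four ratios on a rectangle $C=[0,\varepsilon]\times[1,1+\eta]$ that has the properties in Item 1 of Proposition 1 and behaves as follows.*

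*From every nonoptimal $z^0\in C$, the run of Algorithm 1 is tie-free, $\lambda_{k+1}-\bar\lambda\le\frac\eta2(\lambda_k-\bar\lambda)$, and the second coordinate obeys*

$$w^{k+1}=\min\{2w^k-1,\ 3+2\eta-2w^k\}.\tag{10}$$

*For almost every $z^0\in C$, the set of cluster points is the whole optimal segment $\{0\}\times[1,1+\eta]$.*

*Proof.* Take $n=0$, $r=2$, $\ell_1(t)=\ell_2(t)=t$, $\gamma_1(w)=2w-1$ and $\gamma_2(w)=3+2\eta-2w$. Then $\Psi=\min\{\gamma_1,\gamma_2\}$, which is the tent map in the variable $(w-1)/\eta$. Hence $\Omega=W$, and the assertions follow from Proposition 1 and (F1). □

**Example 1.** For $\sigma=-1$ and $\eta=1$, the program is to minimize

$$\max\left\{\frac{-1-\frac w{32}+\frac t4+\frac{t^2}2}{1+\frac w{32}-\frac{t^2}{16}},\ \frac{-1+\frac w{32}-\frac t4+\frac{t^2}2}{1-\frac w{32}-\frac{t^2}{16}},\ \frac{2-4w}{4w-2+2t},\ \frac{4w-10}{10-4w+2t}\right\}$$

over $[0,\varepsilon]\times[1,2]$. Here $\varepsilon=1/10$ is small enough. Indeed, the first two ratios are at most $-1+0.3\,t$, while the larger of the last two is at least $-1+t/2.1$. Also $V(z^+)\ge-e$, while the right side of (9) is at most $-3e/2$.

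The iteration is given by (10) and

$$\lambda_k+1=\frac{t_k}{w^{k+1}+t_k},\qquad t_{k+1}=\frac{(\lambda_k+1)\,w^{k+1}}8.$$

Table 1 evaluates these formulas on a run in which $w^k$ has period three.

TABLE 1. The run of Example 1 from $(1/10,9/7)$.

| $k$ | $t_k$ | $w^k$ | $\lambda_k-\bar\lambda$ |
|---|---|---|---|
| 0 | $1.00\cdot10^{-1}$ | $9/7$ | $5.98\cdot10^{-2}$ |
| 1 | $1.18\cdot10^{-2}$ | $11/7$ | $6.29\cdot10^{-3}$ |
| 2 | $1.46\cdot10^{-3}$ | $13/7$ | $1.13\cdot10^{-3}$ |
| 3 | $1.82\cdot10^{-4}$ | $9/7$ | $1.16\cdot10^{-4}$ |
| 4 | $2.28\cdot10^{-5}$ | $11/7$ | $1.23\cdot10^{-5}$ |

**Remark 1.** If all denominators are identically 1, the first subproblem already solves (P). Theorem 3 shows that denominators uniformly close to 1 do not even ensure convergence, however small the deviation.

## 5. Convex recurrences and undecidability

Let $\Phi:\mathbb R^n\to\mathbb R$ be a maximum of $r$ affine functions. We call a sequence $\{\xi_k\}_{k\ge0}\subset[0,1]$ a *$\Phi$-sequence* if

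$$\xi_{k+n}=\Phi(\xi_k,\dots,\xi_{k+n-1})\quad\text{for all } k\ge0.$$

Any bounded solution of a convex piecewise affine recurrence takes this form after an increasing affine change of scale.

A recurrence shifts its arguments, whereas the matrix $A$ in (5) is diagonal. The next lemma passes from one form to the other. It uses the change of basis between the companion and diagonal forms of a controllable linear system.

**Lemma 1.** *Given $\Phi$ and $\eta\in(0,1]$, there are an affine bijection $P$ of $\mathbb R^n$, a diagonal matrix $A$ with entries in $[0,1)$, and a maximum $R$ of $r$ affine functions, with the following property. For every $\Phi$-sequence, the points $y^k=P(\xi_k,\dots,\xi_{k+n-1})$ satisfy*

$$y^{k+1}=Ay^k+R(y^k)\mathbf 1,\qquad\frac1{1+\eta}\le R(y^k)\le1.\tag{11}$$

*If $\Phi$ and $\eta$ are rational, these objects can be chosen rational.*

*Proof.* Choose rationals $\alpha$ and $\beta>0$ with $1/(1+\eta)<\alpha<\alpha+\beta<1$, and put $\zeta_k=\alpha+\beta\xi_k$. For distinct rationals $a_1,\dots,a_n\in[0,1)$, write

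$$\prod_{j=1}^n(X-a_j)=X^n+\sum_{l<n}c_lX^l,\qquad\prod_{j\ne i}(X-a_j)=\sum_{l<n}p_{il}X^l .$$

Define $y_i^k=\sum_{l<n}p_{il}\zeta_{k+l}$. The polynomials $\prod_{j\ne i}(X-a_j)$ are nonzero multiples of the Lagrange basis polynomials. So this formula defines an affine bijection $P$.

Multiplying the $i$th of these polynomials by $X-a_i$ shows that

$$y_i^{k+1}-a_iy_i^k=\zeta_{k+n}+\sum_{l<n}c_l\zeta_{k+l}.$$

The right side does not depend on $i$. Since $\zeta_{k+n}=\alpha+\beta\Phi(P^{-1}y^k)$, it equals $R(y^k)$ for a maximum $R$ of $r$ affine functions. It differs from $\zeta_{k+n}\in[\alpha,\alpha+\beta]$ by at most $\sum_l|c_l|$. Taking the $a_i$ close enough to zero gives the bounds in (11). □

**Theorem 4.** *Let $\Phi$ be a maximum of $r$ affine functions on $\mathbb R^n$, let $\sigma=\pm1$ and let $\eta\in(0,1]$. There is a program with $r+2$ ratios and $n+2$ variables that has the properties in Item 1 of Proposition 1 and reproduces every $\Phi$-sequence in the following sense.*

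*For any $t_0\in(0,\varepsilon]$ and $w^0\in W$, there is a tie-free run of Algorithm 1 of the form*

$$z^k=\big(t_k\,(1,P(\xi_k,\dots,\xi_{k+n-1})),\ w^k\big),\qquad t_k>0,$$

*with $P$ as in Lemma 1. This run converges if and only if $\{\xi_k\}$ converges. The data can be chosen rational if $\Phi$ and $\eta$ are rational.*

*Proof.* Take $P$, $A$ and $R$ from Lemma 1. Let $Y=P([0,1]^n)$ and $\gamma_j\equiv1$, and let $\ell_j(1,\cdot)$ be the affine pieces of $R$. By (11), $(y^0,w^0)\in\Omega$. Proposition 1, with a rational $\varepsilon$, yields the stated run, with $t_k\to0$ and $w^{k+1}=1/R(y^k)$.

If $\{\xi_k\}$ converges, then so do $\{y^k\}$ and $\{w^k\}$. Conversely, if $\{w^k\}$ converges, then so does $\{R(y^k)\}$. Since $\|A\|<1$, the recursion (11) makes $\{y^k\}$ converge, and hence $\{\xi_k\}$. □

To obtain undecidability, we adapt the usual piecewise affine encoding of counter machines (see [1]). We need a simulation by a scalar convex recurrence, in which halting corresponds to convergence.

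**Lemma 2.** *For every two-counter machine, there is a maximum $\Phi$ of finitely many rational linear forms with the following property. From the initial counters one can compute rational initial terms of a $\Phi$-sequence that converges if and only if the machine halts.*

*Proof.* Let $d=S+5$, and let $[\,\cdot\,]$ be 1 or 0 according as the enclosed statement is true or false. We encode the state $p$ and the counters, with an amplitude $h>0$, by

$$Z=h\big(1,\ 2-[p=1],\dots,2-[p=S],\ 1+2^{-c_1},\ 1+2^{-c_2},\ 1+[c_1=0],\ 1+[c_2=0]\big)\in[h,2h]^d .$$

Let $Z^0,Z^1,\dots$ encode the computation, with $h_0=1/2$. A step from a nonhalting state keeps the amplitude. A step from the halting state replaces $Z$ by $Z/2$.

The quantities $h$, $u_i=h2^{-c_i}$ and $\tau_i=h[c_i=0]$ are linear in $Z$. For a fixed nonhalting state, one step acts as follows.

- An addition replaces $u_i$ by $u_i/2$.
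- A conditional subtraction replaces $u_i$ by $2u_i-\tau_i$.
- For each state $q$, the new value of $h[p=q]$ is one of $0$, $h$, $\tau_i$ and $h-\tau_i$.
- The new value of $\tau_i$ is $\max\{0,2u_i^{\rm new}-h\}$.

Hence, for every state $p$ and $1\le l\le d$, there is a maximum $T_{p,l}$ of at most two rational linear forms such that $Z_l^{j+1}=T_{p,l}(Z^j)$ whenever the state at time $j$ is $p$. Put $T_{p,0}=0$. Let $\kappa$ be a rational upper bound for the $\ell_1$-norms of all these forms.

Let $N=d+1$ and $n=2N$. Let $\{\xi_k\}\subset[0,1]$ be the concatenation of the blocks $(0,Z^0),(0,Z^1),\dots$, whose positions we number $0,\dots,d$. If the machine halts, then $\xi_k\to0$. If not, the values $0$ and $1/2$ both occur infinitely often. The first $n$ terms are rational and computable. It remains to find $\Phi$.

For $\omega\in\mathbb R^n$, $0\le l\le d$ and $1\le p\le S$, put

$$E_l\omega=(\omega_{N+2-l},\dots,\omega_{2N-l})\in\mathbb R^d,\qquad\Gamma_{p,l}(\omega)=10\,\omega_{N+1-l}+(E_l\omega)_{1+p}-(E_l\omega)_1,$$

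and define

$$\Phi(\omega)=\max_{p,l}\big\{T_{p,l}(E_l\omega)-4\kappa\,\Gamma_{p,l}(\omega)\big\}.$$

Let $\omega$ consist of $n$ consecutive terms of $\{\xi_k\}$. Suppose that the next term has position $l^*$ in the block $(0,Z^{j+1})$, and let $p^*$ and $h$ be the state and the amplitude at time $j$. Then $\omega_{N+1-l^*}=0$ and $E_{l^*}\omega=Z^j$. The entries of $\omega$ come from the blocks $j-1$, $j$ and $j+1$, so the nonzero ones lie in $[h/2,4h]$. There are three cases.

- If $(p,l)=(p^*,l^*)$, then $\Gamma_{p,l}(\omega)=0$, and $T_{p,l}(E_l\omega)$ is the next term of the sequence.
- If $l=l^*$ and $p\ne p^*$, then $\Gamma_{p,l}(\omega)=h$.
- If $l\ne l^*$, then $\omega_{N+1-l}\ne0$, because the zeros are $N$ places apart. Hence $\Gamma_{p,l}(\omega)\ge5h-4h=h$.

In the last two cases, the corresponding term of $\Phi(\omega)$ is at most $4\kappa h-4\kappa h=0$. The next term of the sequence is nonnegative, so it equals $\Phi(\omega)$. □

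**Corollary 1.** *There is a fixed program with rational data, satisfying Assumption 1 and (2), for which the following problem is undecidable: given a rational point $z^0\in C$ that starts a tie-free run of Algorithm 1, determine whether this run converges.*

*Proof.* Apply Lemma 2 to the machine of (F2), and then Theorem 4 with $\sigma=-1$, $\eta=1$, $t_0=\varepsilon$ and $w^0=1$. The starting point is computable from the initial counters, and the run converges exactly when the machine halts. □

## 6. The sequential quadratic method

We now turn to Algorithm 2 of [6], to which the convergence theorem of that paper applies. For data with $1$-Lipschitz gradients and the constant $L=1$, it is Algorithm 1 with (1) replaced by

$$\mathcal U(x',x)=\max_{i\in I}\big\{f_i(x)-\lambda g_i(x)+\langle\nabla f_i(x)-\lambda\nabla g_i(x),x'-x\rangle\big\}+\frac{1+|\lambda|}2\|x'-x\|^2,\tag{12}$$

where $\lambda=\lambda(x)$. The recurrences of Section 5 reappear here in the direction from which the iterates approach their limit.

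**Theorem 5.** *Let $\Phi$ be a maximum of $r$ affine functions on $\mathbb R^n$, let $\eta\in(0,1]$ and put $m=\eta/8$. There is a program with $r+1$ ratios on a polytope in $\mathbb R^{1+n}$ such that*

1. *the data have degree at most two and $1$-Lipschitz gradients, (2) holds, $\bar\lambda=0$, and the origin is the only optimal solution;*
2. *for every $\Phi$-sequence and every $t_0\in(0,\varepsilon]$, with $\varepsilon>0$ fixed and $P$ as in Lemma 1, the points*

$$x^k=m^kt_0\,\big(1,P(\xi_k,\dots,\xi_{k+n-1})\big)$$

*form a tie-free run of the method defined by (12).*

*The data can be chosen rational if $\Phi$ and $\eta$ are rational.*

*Proof.* Keep $Y$, $A$, $R$ and $\ell_j$ from the proof of Theorem 4, and $M$ and $b$ from Section 4.1. Let $C=\{t(1,y)\mid0\le t\le\varepsilon,\ y\in Y\}$ and $q(x)=\frac12\|x\|^2-\frac12\langle Mx,x\rangle$. Define

$$f_0=q,\qquad g_0=1+\langle b,x\rangle-q,\qquad f_j=(1+\eta)\ell_j,\qquad g_j=(1+\eta)(1-\ell_j).$$

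For small $\varepsilon$ the denominators are positive on $C$. All ratios vanish at the origin, and the Hessian of $q$ has its eigenvalues in $(0,1]$. Item 1 follows.

Let $x=t(1,y^k)$ with $0<t\le\varepsilon$, and put $\mu=tR(y^k)\in[t/2,t]$. Since $f_0/g_0=O(t^2)$, we have $\lambda=\mu/(1-\mu)$ for small $\varepsilon$. Thus $\mu=\lambda/(1+\lambda)$, and (12) divided by $1+\lambda$ equals

$$\max\Big\{q(x)+\langle\nabla q(x),x'-x\rangle-\mu\big(1+\langle b,x'\rangle\big),\ (1+\eta)\max_j\big(\ell_j(x')-\mu\big)\Big\}+\frac12\|x'-x\|^2 .$$

If only the first entry of the maximum is kept, the unique minimizer is

$$x^+=x-\nabla q(x)+\mu b=Mx+\mu b=mt\,(1,y^{k+1})\in C.$$

At $x^+$ the first entry is $-\mu+O(t^2)$. The second is at most $(1+\eta)(mt-\mu)\le-(1+\eta/2)\mu$, which is smaller for small $\varepsilon$. Hence $x^+$ is the only solution of the subproblem. Since $x^+\ne x$, the method does not stop, and Item 2 follows by induction. □

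**Corollary 2.** *Consider the method defined by (12), on programs with the properties in Item 1 of Theorem 5.*

1. *There is such a program with three ratios on a triangle for which, from almost every feasible start, the unit vectors $x^k/\|x^k\|$ accumulate at every feasible direction at the solution. The cluster points of the quotients $\lambda_{k+1}/\lambda_k$ then fill an interval of positive length.*
2. *There is such a program with rational data for which it is undecidable, from a rational starting point, whether $x^k/\|x^k\|$ converges.*

*Proof.* (1) Take $n=1$ and $\Phi(\xi)=|2\xi-1|$, with $a_1=0$ in Lemma 1. Then $y^k=\alpha+\beta\xi_k$ and $R(y^k)=y^{k+1}$. The sequence $1-\xi_k$ follows the tent map, so the first assertion results from (F1). Moreover,

$$\frac{\lambda_{k+1}}{\lambda_k}=m\,\frac{\alpha+\beta|2\xi_{k+1}-1|}{\alpha+\beta\xi_{k+1}}+o(1).$$

The leading term is a continuous nonconstant function of $\xi_{k+1}\in[0,1]$, which gives the second assertion.

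(2) In Theorem 5, the directions converge if and only if $\{\xi_k\}$ does. It suffices to apply Lemma 2 and (F2). □

## 7. Conclusion

### 7.1. Summary of the results

Under Assumption 1, the convergence theorem of [6] extends to tie-free runs of the denominator linearization method when there is one ratio, and it fails when there are two. With four ratios, the cluster set can be an entire optimal segment for almost every start. With more ratios, no algorithm can tell the convergent runs from the others. For the sequential quadratic method, convergence of the iterates cannot be strengthened in general to convergence of their directions or of the quotients of successive errors.

### 7.2. Comments on the examples

In all our examples the values converge linearly to the optimum, so nothing here conflicts with [6]. A stopping test on $|\mathcal U(z^{k+1},z^k)|$ is met quickly. A test on $\|z^{k+1}-z^k\|$ may never be met, as Table 1 shows.

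The divergent examples have a segment of optimal solutions, along which $\mathcal U(\cdot,z)$ becomes flat as $z$ approaches optimality. The divergence in Theorem 2 survives small changes of the starting point, and that in Theorem 3 occurs for almost all starting points. We do not claim that it survives perturbations of the data.
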